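# Learning non-monotone relationships between data obtained independently

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two variables recorded in separate files can be related by quantile matching and deconvolution when the link between them is monotone. We ask how far a categorical context, present in both files, can replace monotonicity. The class of links with $J$ monotone pieces is identified by $J$ suitable contexts, and never by fewer. For every number $K\ge J$ of contexts, we determine the exponent of the logarithmic minimax rate in Gaussian noise. For $K=J$ the rate is $(\log\log n/\log n)^{\min(1,\,2/(J-1))}$. The number of contexts needed to learn as fast as in the monotone case is of exact order $\sqrt J\,e^{\sqrt J}$.

## 1 Introduction

Suppose that a tax office records incomes $X$, that a transport survey records spending on public transport $Y$, and that no individual can be traced from one file to the other. We would like to estimate the function $h$ in
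$$Y=h(X)+\epsilon ,$$
where $\epsilon$ is a noise of known distribution. Carpentier and Schlüter [4] showed that this is possible when $h$ is monotone. Their procedure groups the records by a contextual variable $Z$ found in both files, such as the region. Within each group it removes the noise and matches quantiles.

The monotone problem is now well understood. For bounded links and a fixed design, Rigollet and Weed [10] obtained the rate $\log\log n/\log n$ and proved that it is minimax in Gaussian noise. Other noises, vanishing noise and cyclically monotone links are treated in [2, 5, 12].

In our example, however, spending may well rise with income and then fall. Without contexts such a link cannot be recovered. As noted in [2], the links $x$ and $1-2|x-1/2|$ give the same data when $X$ is uniform. But income is distributed differently in different regions, so each region gives a different view of the same link. *How many contexts does it take to pay for a given number of changes of direction?*

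In this paper we show that the question has two very different answers. Let $h$ have $J$ monotone pieces, and let there be $K$ contexts.

- For *identification*, $K=J$ contexts are necessary, and they are sufficient under a Chebyshev condition.
- For *estimation at the monotone rate*, about $\sqrt J e^{\sqrt J}$ contexts are necessary and sufficient.

Between these thresholds, the minimax rate in Gaussian noise is $(\log\log n/\log n)^{\gamma}$, for a rational number $\gamma$ given by a finite minimisation. Our upper and lower bounds agree up to constants, except in one borderline case where they differ by a factor $\log\log n$. The upper bound holds for every known noise, and $h$ need not be continuous.

Several input distributions have been used before to learn a map from unpaired data. An, Kevrekidis, Lu and Maggioni [1] estimate non-invertible observation functions from low-order moments. They prove identifiability within a function space generated by the input densities. Shrestha and Fu [11] match several conditional distributions to identify an invertible map. We know of no earlier minimax rates for piecewise monotone links in this setting.

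Our identification argument applies, level by level, the uniqueness argument for Markov's moment problem [7, 8]. Moment matching is used as in [10, 13], and the use of low frequencies to deconvolve a bounded signal appears in [9]. Clustered parameters are known to slow down mixture estimation and super-resolution [3, 6]. What is new here is the interaction between such clusters and the limited resolution of deconvolution, which produces the exponent $\gamma$.

Section 2 gives the model. Section 3 contains the procedure and the theorems, and Section 4 works out examples. All proofs are in the Appendix.

## 2 Setting

### 2.1 Presentation of the model

The context $Z$ takes values in $\{1,\dots,K\}$. Given $Z=z$, the variable $X$ has density $f_z$ on $[0,1]$. We write $F_z$ both for its law and for its distribution function. The response is
$$Y=h(X)+\epsilon .$$
Given $Z=z$, the noise is independent of $X$ and has a known law $\xi_z$, with characteristic function $\xi_z^*$. Nothing else is required of $\xi_z$.

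The link belongs to the class $\mathcal H_J$ of functions $h:[0,1]\to[0,1]$ with the following property. The interval $[0,1]$ splits into $J$ consecutive, possibly empty, intervals, and $h$ is non-decreasing on the odd ones and non-increasing on the even ones. The *break points* $0=q_0\le\dots\le q_J=1$ are unknown. Thus $\mathcal H_1$ consists of the non-decreasing links and $\mathcal H_2$ of the unimodal ones.

**Assumption 2.1 (Chebyshev contexts).** The densities $f_z$ belong to $C^\infty[0,1]$. Every non-trivial linear combination of them has at most $K-1$ zeros in $[0,1]$, counted with multiplicity.

**Remark on the contexts.** Assumption 2.1 holds when $X$ has a smooth positive density and $Z$ given $X$ follows a multinomial logit model with distinct slopes $\theta_z$. Indeed $f_z(x)$ is then proportional to $w(x)e^{\theta_zx}$ with a common $w>0$, and a non-trivial sum of $K$ real exponentials has at most $K-1$ zeros.

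**Remark on the link.** The general model of [4] lets the link depend freely on the context, and one context then says nothing about another. Here the link is common to all contexts. They differ in the law of $X$, and possibly in the noise.

### 2.2 Data

For each $z$ we observe an i.i.d. sample $\mathbf X^z$ from the law of $X$ given $Z=z$, and an i.i.d. sample $\mathbf Y^z$ from the law of $Y$ given $Z=z$. The $2K$ samples are independent, and each has size $n$. The densities $f_z$ are unknown.

**Objective: estimate $h\in\mathcal H_J$ in the norm of $L^1[0,1]$.**

Throughout, $c$ and $C$ denote positive constants that may depend on $J$, $K$, the $f_z$ and the $\xi_z$.

### 2.3 Preliminary description by level sets

Let $h\in\mathcal H_J$ and $\sigma_e=(-1)^{e+1}$. On its $e$-th piece, $h$ passes the level $y$ at a point $x_e(y)\in[q_{e-1},q_e]$, which is an endpoint if the level is not crossed. For all but finitely many $x$,
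$$\mathbf 1\{h(x)>y\}=\sum_{e=1}^J\sigma_e\mathbf 1\{x>x_e(y)\}. \tag{1}$$
We call the functions $x_e$ the *edges* of $h$. Each $\sigma_ex_e$ is non-decreasing in $y$.

Conversely, take at most $J$ functions with this monotonicity and with values in consecutive disjoint intervals. Integrating the right side of (1) over $y\in[0,1]$ defines a link in $\mathcal H_J$ that satisfies (1) for almost every $y$.

Let $g\in\mathcal H_J$ be a second link, with edges $x'_e$. Put $u_y=\mathbf 1\{h>y\}-\mathbf 1\{g>y\}$ and
$$M_z(y)=\int_0^1u_yf_z=\sum_e\sigma_e\big[F_z(x'_e(y))-F_z(x_e(y))\big]. \tag{2}$$
Then $\|h-g\|_1=\int_0^1\|u_y\|_1dy$. Also, $W_z(h,g)=\int_0^1|M_z|$ is the Wasserstein distance between the laws of $h(X)$ and $g(X)$ in context $z$.

By (1), $u_y(x)\neq0$ exactly when an odd number of the $2J$ edges lie to the left of $x$. Sort these edges, and pair the first with the second, the third with the fourth, and so on. This gives $J$ possibly degenerate *disagreement intervals*. The function $u_y$ is a constant $\pm1$ inside each of them and vanishes outside them.

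## 3 Methods and results

### 3.1 Main procedure and results

The first theorem counts the contexts needed for identification.

**Theorem 3.1.**

1. Let Assumption 2.1 hold with $K\ge J$. For all $h,g\in\mathcal H_J$,
$$\|h-g\|_1\le C\Big(\sum_zW_z(h,g)\Big)^{1/J}.$$
In particular, the law of the data determines $h\in\mathcal H_J$ almost everywhere.
2. If moreover $K\ge J+1$, the same holds with exponent $1/(J+1)$ for $h\in\mathcal H_J$ and every measurable $g:[0,1]\to[0,1]$.
3. If $K<J$, then for any densities $f_1,\dots,f_K$ there are two links in $\mathcal H_J$ that differ with positive probability and give the same law of the data.

The proof is in Subsection A.2. By the second part, one extra context identifies $h$ among links of any shape.

Deconvolving each context separately and applying Theorem 3.1 would only guarantee the $1/J$-th power of the deconvolution rate. We obtain a better rate for the following procedure, which fits one link to all contexts at once.

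> **Algorithm 1: joint merging**
>
> **Input:** the samples $\mathbf X^z,\mathbf Y^z$, the noise laws $\xi_z$, and $J$.
>
> **Main procedure:** Let $\mathcal H_{J,n}$ be the finite set of links in $\mathcal H_J$ that are constant on the cells of the grid of mesh $1/n$ and take values in that grid. For $g\in\mathcal H_{J,n}$ compute
> $$\mathcal C_n(g)=\max_z\Big(\int_{-1}^1\Big|\frac1n\sum_{l=1}^n e^{\mathrm itY^z_l}-\frac{\xi_z^*(t)}n\sum_{l=1}^n e^{\mathrm itg(X_l^z)}\Big|^2dt\Big)^{1/2}.$$
>
> **Output:** a minimiser $\hat h$ of $\mathcal C_n$.

To state its rate, call *profile* a list of integers $(j;r_1,\dots,r_m)$ with
$$m\ge1,\qquad j+m\le J,\qquad 1\le r_1\le\dots\le r_m,\qquad r_1<j .$$
Put $r_0=0$ and $N_i=j+r_1+\dots+r_i$. The *size* of the profile is $N_m$, and its *cost* is
$$\sum_{i=1}^m\frac{r_i-r_{i-1}}{N_{i-1}} .$$
Only finitely many profiles have cost below a given bound. Let $\Gamma=\Gamma(J,K)$ be the least cost of a profile of size larger than $K$, with $\Gamma=\infty$ if there is none. Set
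$$\gamma=\gamma(J,K)=\min(1,\Gamma).$$

**Theorem 3.2.** Let Assumption 2.1 hold with $K\ge J$, and let the noise laws be arbitrary. If $\Gamma\ne1$, then for large $n$
$$\sup_{h\in\mathcal H_J}\mathbb E\|\hat h-h\|_1\le C\Big(\frac{\log\log n}{\log n}\Big)^{\gamma}.$$
If $\Gamma=1$, the bound holds with an extra factor $\log\log n$.

**Theorem 3.3.** Let Assumption 2.1 hold with $K\ge J$, and let the noise be $\mathcal N(0,\varsigma^2)$ with $\varsigma>0$. For large $n$, every estimator $\tilde h$, even one that knows the $f_z$, satisfies
$$\sup_{h\in\mathcal H_J}\mathbb E\|\tilde h-h\|_1\ge c\Big(\frac{\log\log n}{\log n}\Big)^{\gamma}.$$

These theorems are proved in Subsections A.3 and A.4. The lower bound holds for every Chebyshev family, so the exponent depends on the contexts only through their number.

### 3.2 Special cases: few contexts and many contexts

**Theorem 3.4.**

1. $\Gamma(J,J)=\infty$ for $J\le3$, and $\Gamma(J,J)=2/(J-1)$ for $J\ge4$.
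2. If $K\ge\sqrt Je^{\sqrt J}$, then $\Gamma>1$.
3. If $J\le K<e^{-4}\sqrt Je^{\sqrt J}$, then $\Gamma<1$.

The proof is in Subsection A.5. None of these cases is borderline, so in each of them the minimax rate in Gaussian noise is known up to constants. With the least possible number of contexts, links with two or three pieces are learned at the monotone rate. Links with four pieces are not.

**Remark on the exponent.** The following picture guides the proofs. Deconvolution resolves the levels $y$ only to a precision $b\approx\log\log n/\log n$. Within this precision a moving edge sweeps an interval of length $b$. Changing how it does so alters the probabilities $F_z(h>y)$, on average, by a term of order $b^2$ that no shift of this edge can reproduce. A cluster of $J-1$ other edges, of width $\ell$, can be rearranged so as to leave a trace of order $\ell^{J-1}$ only. With $J$ contexts the two effects can cancel, which gives $\ell=b^{2/(J-1)}$.

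A profile describes the general form of this cancellation. A cluster of $j$ edges is hidden by $m$ moving edges at increasing distances, and the $i$-th of these absorbs $r_i$ of the $K$ equations.

## 4 Examples

### 4.1 A unimodal link

Take $f_1=1$ and $f_2(x)=1/2+x$, and let $S_z(y)=F_z(h>y)$. A level set of $h\in\mathcal H_2$ is an interval. When it has positive length, its endpoints are
$$\frac{S_2(y)}{S_1(y)}-\frac12\mp\frac{S_1(y)}2 .$$
This formula is the analogue of quantile matching. It separates the two links of the Introduction, whose means in the second context are $7/12$ and $1/2$.

### 4.2 Small numbers of pieces

Enumerating the profiles gives the following values of $\gamma(J,K)$. A dash means that the class is not identified.

| | $K=4$ | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|
| $J\le3$ | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| $J=4$ | 2/3 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
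| $J=5$ | – | 1/2 | 2/3 | 13/15 | 1 | 1 | 1 | 1 | 1 |
| $J=6$ | – | – | 2/5 | 1/2 | 2/3 | 3/4 | 13/15 | 119/120 | 1 |

For instance, the profile $(3;2,3,4)$ has size $12$ and cost $\frac23+\frac15+\frac18=\frac{119}{120}$.

## Conclusion

Contexts that change the distribution of $X$ can replace monotonicity. Each change of direction costs one more context for identification, while keeping the monotone rate takes about $\sqrt Je^{\sqrt J}$ contexts in all. We have not removed the factor $\log\log n$ when $\Gamma=1$. We also leave open the sharp rates for ordinary smooth noise and the efficient computation of the estimator.

## A Proofs and technical results

### A.1 Existence of test functions

Newton's divided differences give, for $t\in[0,1]^K$,
$$\det[f_z(t_a)]_{z,a}=G(t)\prod_{a<a'}(t_{a'}-t_a),\qquad G(t)=\det\big[f_z[t_1,\dots,t_a]\big]_{z,a}. \tag{3}$$
The function $G$ is smooth. If $G(t)=0$, some non-trivial combination of the $f_z$ vanishes on the multiset $t$, which Assumption 2.1 forbids. So $G$ has constant sign and $c\le|G|\le C$.

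**Lemma A.1.** Let $P$ be a monic polynomial of degree $d\le K-1$ with all its zeros in $[0,1]$. There is $p=\sum_z\beta_zf_z$, with $|\beta_z|\le C$, such that $p=wP$ on $[0,1]$ and $c\le w\le C$.

*Proof.* By (3), the function $x\mapsto|G(t_1,\dots,t_{K-1},x)|\prod_a(x-t_a)$ lies in the span of the $f_z$ when the $t_a$ are distinct. By continuity it does so for all $t_a$. This settles the case $d=K-1$. For smaller $d$, add the functions obtained in this way for $x^{K-1-d}P$ and for $(1-x)^{K-1-d}P$. The coefficients are bounded because $p$ is bounded and the $f_z$ are linearly independent. ∎

### A.2 Proof of Theorem 3.1

Fix $y$. In part 1, $u_y$ has constant sign on each of the $J$ disagreement intervals. Hence $Pu_y$ has constant sign for some $P$ as in Lemma A.1, of degree $d\le J-1$. In part 2, $u_y\ge0$ on $\{h>y\}$ and $u_y\le0$ elsewhere, so the same is true of $P=\prod_e(x-x_e(y))$, of degree $d=J$.

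At least half of the set $\{u_y\neq0\}$ lies at distance at least $\|u_y\|_1/(4K)$ from the zeros of $P$. Lemma A.1 therefore gives
$$c\|u_y\|_1^{d+1}\le\Big|\int pu_y\Big|\le C\sum_z|M_z(y)| .$$
Integrating over $y$ and using Jensen's inequality proves both bounds.

The law of $Y$ in context $z$ determines the characteristic function of $h(X)$ near $0$, where $\xi_z^*\ne0$. This function is entire, so the law of $h(X)$ is determined. Identification follows.

For part 3, let $Q$ be the quantile function of $\bar F=K^{-1}\sum_zF_z$. For $0<v_1<\dots<v_J<1$, put $h_v=\sum_e\sigma_e\mathbf 1\{x>Q(v_e)\}$. These links lie in $\mathcal H_J$ and take values in $\{0,1\}$. Any two of them differ on a set of positive $\bar F$-measure. The map $v\mapsto(F_z(h_v=1))_z$ is continuous, because $F_z\le K\bar F$ as measures. It sends an open subset of $\mathbb R^J$ to $\mathbb R^K$, so by invariance of domain it is not injective. ∎

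### A.3 Proof of Theorem 3.2

Fix $h,g\in\mathcal H_J$. We use two lemmas about a single level $y$, deduce a deterministic inequality, and then apply it to $g=\hat h$.

Let $I^*$ be a longest disagreement interval at level $y$, with length $\ell$ and midpoint $x^*$. Write $\rho(t)=\max(\ell,|t-x^*|)$. For a disagreement interval $I$ with left endpoint $t$, write $\rho(I)=\rho(t)$.

Let $Y'$ be a random level in $[0,1]$, and put $\eta=\max_z|\mathbb EM_z(Y')|$. The *blur* of an edge $x(\cdot)$ is $(\mathbb E|x(Y')-x(y)|^K)^{1/K}$.

**Lemma A.2 (Dichotomy at one level).** There is a constant $\Lambda\ge2$ with the following property. For each disagreement interval $I$, let $s(I)>0$ bound the blur of its two edges, and suppose that $S(I):=\Lambda^2s(I)<\ell$. Then one of the following holds.

(a) $\ell^K\le C\eta$.

(b) There are positive integers $j,m,r_1,\dots,r_m$ and disagreement intervals $I_1,\dots,I_m$ other than $I^*$ such that, with $N_i=j+r_1+\dots+r_i$, $\rho_0=\ell$ and $\rho_i=\rho(I_i)$,
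$$j+m\le J,\qquad r_i<N_{i-1},\qquad N_{m-1}\le K<N_m,\qquad\rho_0\le\dots\le\rho_m,$$
and for every $i$,
$$D_i:=\sum_{l\le i}N_{l-1}\log\frac{\rho_l}{\rho_{l-1}}\ \ge\ r_i\log\frac{\rho_i}{S(I_i)} . \tag{4}$$

*Proof.* Call $I$ *long* if $|I|>\Lambda s(I)$, and *short* otherwise. The interval $I^*$ is long. Let $j$ be the number of long intervals. List the short ones as $I_1,I_2,\dots$ in order of increasing $\rho_i=\rho(I_i)$. Let $t_i$ be their left endpoints and $S_i=S(I_i)$. Define successively
$$e^{D_i}=\Big(\frac{\rho_i}\ell\Big)^j\prod_{l<i}\Big(\frac{\rho_i}{\rho_l}\Big)^{r_l},\qquad r_i=\Big\lfloor\frac{D_i}{\log(\rho_i/S_i)}\Big\rfloor .$$
This $D_i$ agrees with the one in (4). Since $D_i\le N_{i-1}\log(\rho_i/\ell)$ and $S_i<\ell$, we have $r_i<N_{i-1}$.

Suppose that $j+\sum r_i>K$. Delete the indices with $r_i=0$, which does not change the other $D_i$. Stop at the first index with $N_i>K$. As $j\le J\le K$, at least one index remains, and we obtain (b).

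Suppose now that $j+\sum r_i\le K$. The polynomial $\prod(x-t_i)^{r_i}$ has no zero inside a long interval. Add at most $j-1$ simple zeros, at right endpoints of long intervals, so that the resulting monic $P$ makes $Pu_y$ of one sign on all long intervals. Its degree is at most $K-1$. Let $p$ be given by Lemma A.1, so that $|\mathbb E\int pu_{Y'}|\le C\eta$. The constants below do not depend on $\Lambda$.

By (1), $\int p(u_y-u_{Y'})$ is a sum, over the $2J$ edges, of terms $\pm\int_{x(y)}^{x(Y')}p$. For a polynomial of degree less than $K$,
$$|P(x+t)|\le C(1+|t|/s)^{K-1}\max_{|t'|\le s}|P(x+t')| .$$
So an edge of $I$ contributes in expectation at most $Cs(I)\max_{\operatorname{dist}(x,I)\le s(I)}|P(x)|$.

For a long $I$ this is at most $C\Lambda^{-1}\int_I|P|$, by equivalence of norms on polynomials. For a short $I_i$, both this quantity and $\int_{I_i}|p|$ are at most $C\Lambda^{-1}S_i\max_{|x-t_i|\le S_i}|P|$. Hence
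$$c\sum_{I\text{ long}}\int_I|P|\le C\eta+\frac C\Lambda\sum_{I\text{ long}}\int_I|P|+\frac C\Lambda\sum_iS_i\max_{|x-t_i|\le S_i}|P| . \tag{5}$$

Let $\Pi$ be the product of $\rho(t)$ over the zeros $t$ of $P$, with multiplicity. On at least half of $I^*$ we have $|x-t|\ge\rho(t)/(4K)$ for every zero $t$. Therefore
$$\int_{I^*}|P|\ge c\,\ell\,\Pi\ge c\,\ell^K .$$

If $|x-t_i|\le S_i$, then $|x-t|\le3\max(\rho_i,\rho(t))$ for every $t$. Use the bound $S_i$ for the $r_i$ zeros assigned to $t_i$, and this bound for all the others. We get
$$S_i|P(x)|\le CS_i\,\Pi\Big(\frac{S_i}{\rho_i}\Big)^{r_i}\Big(\frac{\rho_i}\ell\Big)^{j-1}\prod_{l<i}\Big(\frac{\rho_i}{\rho_l}\Big)^{r_l}=C\ell\,\Pi\Big(\frac{S_i}{\rho_i}\Big)^{r_i+1}e^{D_i}\le C\ell\,\Pi ,$$
where the last step is the definition of $r_i$. For large $\Lambda$, the last two terms of (5) are thus absorbed by the left side. This gives (a). ∎

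The next lemma says that an edge close to a break point moves slowly at most levels. Let $\mathcal A$ be the set of break points of $h$ and $g$.

**Lemma A.3 (Relative blur).** Let $0<b<1$. Suppose that each $y$ has a random level $Y'$ with
$$\mathbb P(|Y'-y|>tb)\le Ct^{-8K}\qquad(t>0). \tag{6}$$
Let $\psi:(0,1]\to(0,1]$ satisfy $\psi(1)=1$, and let $\log\psi$ be $\frac12$-Lipschitz as a function of $\log\rho$. There is a function $B\ge b$ with
$$\int_0^1B(y)\,dy\le Cb\Big(1+\int_b^1\psi(\rho)\frac{d\rho}\rho\Big) \tag{7}$$
and the following property. If $B(y)\le\rho\le1$, every edge with $\operatorname{dist}(x(y),\mathcal A)\le4\rho$ has blur at most $CB(y)\rho/\psi(\rho)$.

*Proof.* Put $d(x)=\max(b,\operatorname{dist}(x,\mathcal A))$ and $\Phi(x)=\int_0^x\psi(d(t))/d(t)\,dt$. Then $\Phi(1)$ is at most a constant times the bracket in (7). Let
$$B(y)=b+\sum_{\text{edges }x}\ \sum_{l\ge0}4^{-l}\operatorname{osc}\big(\Phi\circ x;\ [y-2^lb,y+2^lb]\cap[0,1]\big).$$
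Each $\Phi\circ x$ is monotone, so the $l$-th oscillation has integral at most $2^{l+1}b\,\Phi(1)$. This proves (7).

With $T=\max(1,|Y'-y|/b)$, we have $|\Phi(x(Y'))-\Phi(x(y))|\le4T^2B(y)$. The function $\psi(\rho)/\rho$ is decreasing, and $d\le5\rho$ within distance $\rho$ of $x(y)$. So $\Phi'\ge c\psi(\rho)/\rho$ there. Setting $\beta=B(y)/\psi(\rho)$, we obtain $\min(|x(Y')-x(y)|,\rho)\le CT^2\beta\rho$. Hence
$$|x(Y')-x(y)|\le CT^2\beta\rho+\mathbf 1\{CT^2\beta\ge1\}.$$
By (6), the blur is at most $C(\beta\rho+\beta^4)$. Finally $\psi(\rho)\ge\sqrt\rho$ and $B(y)\le\rho$. Thus $\beta\le\sqrt\rho$ and $\beta^4\le\beta\rho$. ∎

Fix $t_0\in(0,1]$ such that $|\xi_z^*|\ge1/2$ on $[-t_0,t_0]$ for all $z$. Put
$$M_z^*(t)=\int_0^1e^{\mathrm ity}M_z(y)\,dy,\qquad a(h,g)=\max_z\sup_{|t|\le t_0}|M^*_z(t)| .$$

**Lemma A.4 (Stability).** For every odd $k\ge3$,
$$\|h-g\|_1\le Ck^{-\gamma}+\big(k^{Ck}a(h,g)\big)^{1/K}.$$
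If $\Gamma=1$, the first term is to be multiplied by $\log k$.

*Proof.* **The kernel.** Let $b=1/k$, $\tau=t_0/((8K+2)k)$ and $\vartheta(t)=\sin(\tau t)/\tau$. With $T_k$ the Chebyshev polynomial, define the Jackson-type kernel
$$\kappa(t)=k\Big(\frac{T_k(\vartheta(t))}{k\,\vartheta(t)}\Big)^{8K+2}.$$
For $|t|\le1$ we have $|t|/2\le|\vartheta(t)|\le|t|$ and $|T_k(\vartheta)|=|\sin(k\arcsin\vartheta)|$. Hence $0\le\kappa(t)\le Ck(1+k|t|)^{-8K-2}$ on $[-1,1]$, and $\kappa\ge ck$ on $[-b,b]$. Let $Y'$ have density proportional to $\kappa(\cdot-y)$ on $[0,1]$. The normalising integral is at least $c$, and (6) holds.

Since $k$ is odd, $T_k(\vartheta)/\vartheta$ is a polynomial. Its coefficients have absolute sum at most $3^k$. So $\kappa$ is a combination of exponentials with frequencies in $[-t_0,t_0]$, whose coefficients have absolute sum at most $k^{Ck}$. Thus $\eta\le k^{Ck}a(h,g)$ for every $y$.

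**The weight.** Put $L=\log k$.

- If $\Gamma\ge1$, take $\psi(\rho)=\rho^\alpha$ with $\alpha=\min(\frac12,1-1/\Gamma)$.
- If $\Gamma<1$, take $\psi(\rho)=\exp\big(-\alpha\operatorname{dist}(\log\frac1\rho,\frac L{K!}\mathbb Z)\big)$ with $\alpha=(1-\gamma)/(3K^3)$.

By (7), $\int B\le Cb$, except that $\int B\le CbL$ when $\Gamma=1$. As $\|u_y\|_1\le J\ell$, it suffices to prove that for every $y$
$$\ell\le C\eta^{1/K}+Cb^{\gamma-1}B(y). \tag{8}$$
Write $B=B(y)$. We may assume that $\ell\ge C_1B$, for a large constant $C_1\ge1$.

**Reduction to a profile.** Let $I\ne I^*$ be a disagreement interval. The four edges of $I$ and $I^*$ lie within $2\rho(I)$ of $x^*$. Two of them belong to the same link, and a break point of that link lies between these two. So both edges of $I$ are within $4\rho(I)$ of $\mathcal A$.

By Lemma A.3 we may therefore take
$$S(I)=C_2B\,\frac{\rho(I)}{\psi(\rho(I))}\le C_2B,$$
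with a constant $C_2\ge1$. The same lemma with $\rho=1$ allows $S(I^*)=C_2B$. Lemma A.2 applies once $C_1>C_2$. Alternative (a) gives (8), so assume (b).

Let $R_i=\max_{l\le i}r_l$, let $R_0=D_0=0$, and put
$$\lambda=\min_{i\ge1}\log\frac{\rho_i}{S(I_i)}=\min_{i\ge1}\log\frac{\psi(\rho_i)}{C_2B}>0 .$$
The $D_i$ are non-decreasing, so (4) gives $D_i\ge R_i\lambda$.

Put $w_i=1/N_{i-1}-1/N_i$ for $i<m$, and $w_m=1/N_{m-1}$. All these weights are at least $K^{-2}$. Summation by parts gives
$$\sum_iw_iD_i=\log\frac{\rho_m}\ell,\qquad\sum_iw_iR_i=\sum_i\frac{R_i-R_{i-1}}{N_{i-1}}\ge\Gamma .$$
The inequality holds because $(j;R_1,\dots,R_m)$ is a profile whose partial sums are at least the $N_i$, so that its size exceeds $K$. In particular $\Gamma<\infty$, and
$$\log\frac1\ell-\Gamma\lambda\ \ge\ \log\frac1{\rho_m}+\sum_iw_i(D_i-R_i\lambda), \tag{9}$$
where every term on the right is non-negative.

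**The case $\Gamma\ge1$.** Here $\lambda\ge\log(\ell^\alpha/(C_2B))$. So (9) gives $\ell\le\ell^{\alpha+1/\Gamma}\le C_2B$, which proves (8).

**The case $\Gamma=\gamma<1$.** We may assume that $\ell\ge b^\gamma$, since otherwise (8) follows from $B\ge b$. Put
$$U=\log\frac{C_2B}b,\qquad\Delta=\max_{i\ge1}\operatorname{dist}\Big(\log\frac1{\rho_i},\frac L{K!}\mathbb Z\Big),\qquad v=U+\alpha\Delta\ge0 .$$
Then $\lambda=L-v$, and the left side of (9) is at most $\gamma v\le v$. Hence $\log(1/\rho_m)\le v$ and, since $R_i\le K$, also $|D_i-R_iL|\le K^2v$. It follows that
$$\log\frac1{\rho_i}=\log\frac1{\rho_m}+\sum_{l>i}\frac{D_l-D_{l-1}}{N_{l-1}}$$
is within $3K^3v$ of $L\sum_{l>i}(R_l-R_{l-1})/N_{l-1}$. This last number lies in $\frac L{K!}\mathbb Z$, because $N_{l-1}\le K$.

So $\Delta\le3K^3v$. By the choice of $\alpha$ we get $v\le U+(1-\gamma)v$, that is, $\gamma v\le U$. Now (9) gives $\log(1/\ell)\ge\gamma\lambda\ge\gamma L-U$. Thus $\ell\le C_2b^{\gamma-1}B$, which proves (8). ∎

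**End of the proof of Theorem 3.2.** The characteristic functions of $h(X)$ and $g(X)$ in context $z$ differ by $\mathrm itM_z^*(t)$. So the population version of $\mathcal C_n$ is
$$\mathcal C(g)=\max_z\Big(\int_{-1}^1|t\,\xi^*_z(t)M_z^*(t)|^2dt\Big)^{1/2}.$$

Let $\hat F_z$ be the empirical law of $\mathbf X^z$. The level sets of $g\in\mathcal H_J$ are unions of at most $J$ intervals. Hence, for $|t|\le1$,
$$\Big|\int e^{\mathrm itg}\,d(\hat F_z-F_z)\Big|\le2J\|\hat F_z-F_z\|_\infty .$$
The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\|\hat F_z-F_z\|_\infty\le Cn^{-1/2}$. The empirical characteristic function of $\mathbf Y^z$ has variance at most $1/n$ at each $t$. Therefore $\mathbb E\sup_g|\mathcal C_n(g)-\mathcal C(g)|\le Cn^{-1/2}$.

Sampling $h$ on the grid and rounding it down gives a link in $\mathcal H_{J,n}$ within $C/n$ of $h$ in $L^1$. Its contrast $\mathcal C$ is at most $C/n$. So $\mathbb E\,\mathcal C(\hat h)\le Cn^{-1/2}$.

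Each $M_z^*$ is bounded by $1$ and is $1$-Lipschitz. With $a=a(h,\hat h)$, some $|M_z^*|$ is therefore at least $a/2$ on a subinterval of $[-t_0,t_0]$ of length $t_0a/2$. This gives $a^5\le C\,\mathcal C(\hat h)^2$, and Jensen's inequality yields $\mathbb Ea^{1/K}\le Cn^{-1/(5K)}$.

Apply Lemma A.4 with the largest odd $k$ such that $k^{Ck}\le n^{1/10}$. This $k$ is of order $\log n/\log\log n$, and the second term of the lemma has expectation at most $Cn^{-1/(10K)}$. ∎

### A.4 Proof of Theorem 3.3

**Lemma A.5 (Two links with matching moments).** For every large $k$ there are $h,g\in\mathcal H_J$ with $\|h-g\|_1\ge ck^{-\gamma}$ such that $h(X)$ and $g(X)$ have the same first $k$ moments in every context.

*Proof.* Put $\omega=2(k+1)$ and $b=1/\omega$. Parametrise the levels by $y=(1-\cos\varphi)/2$, with $\varphi\in[0,\pi]$. The $i$-th moments differ by $\int iy^{i-1}M_z(y)\,dy$. It therefore suffices to make
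$$E_{z,i}:=\int_0^\pi M_z(y(\varphi))\sin(i\varphi)\,d\varphi=0\qquad(z\le K,\ 1\le i\le k). \tag{10}$$
Steps 1 to 3 achieve this up to any power of $b$, and Step 4 removes the remainder. Constants do not depend on $k$.

**Step 1: scales.** Each edge $e$ receives a scale $\varrho_e$, an amplitude $a_e$ and some *nodes*. There are $K+1$ nodes in all.

If $\gamma=1$, use a single edge, called *fast*, with $\varrho_1=1$, $a_1=b$ and $K+1$ nodes.

If $\gamma<1$, take a profile of cost $\gamma$ and size larger than $K$. After truncating it, we may assume that $N_{m-1}\le K$. Put $r'_i=r_i$ for $i<m$, and $r'_m=K+1-N_{m-1}\le r_m$. Define
$$\rho_m=1,\qquad\rho_{i-1}=\rho_i\,b^{(r_i-r_{i-1})/N_{i-1}},$$
so that $\rho_0=b^\gamma$. There are two kinds of edges.

- The edges $e\le j$ are *slow*. Each has one node and $\varrho_e=a_e=\rho_0$.
- The edge $e=j+i$ is *fast*. It has $r_i'$ nodes, $\varrho_e=\rho_i$ and $a_e=\rho_ib^{r_i/r'_i}$.

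In both cases $a_1=b^\gamma$, and the scales are non-decreasing. Fast edges satisfy $a_e\le b\varrho_e$. The last edge is fast and has scale $1$.

Number the nodes $\mu=0,\dots,K$ in the order of their edges. A node inherits $\varrho$, $a$ and $\sigma$ from its edge $e(\mu)$. For $\mu\ne\nu$, put $d_{\mu\nu}=a_\mu$ if the two nodes share an edge, and $d_{\mu\nu}=\max(\varrho_\mu,\varrho_\nu)$ otherwise. We claim that
$$a_\mu\prod_{\nu\ne\mu}d_{\mu\nu}\quad\text{does not depend on }\mu. \tag{11}$$
This is clear for a single edge. Otherwise the product equals $\rho_0^j\prod_l\rho_l^{r'_l}$ for a slow node. For a node of edge $j+i$, it equals this number multiplied by
$$\Big(\frac{a_{j+i}}{\rho_i}\Big)^{r'_i}\prod_{l\le i}\Big(\frac{\rho_l}{\rho_{l-1}}\Big)^{N_{l-1}}=b^{r_i}b^{-r_i}=1 .$$

**Step 2: a deformation that no context sees on average.** For each fast edge $e$, fix smooth $2\pi$-periodic functions $H_e$ and $\zeta_\mu$, with one $\zeta_\mu$ for each of its nodes, such that:

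- all of them vanish near $0$, and $|H_e|,|H_e'|\le1/100$;
- the $\zeta_\mu$ take values in $[0,1]$, are not identically zero, and have disjoint supports;
- $H_e$ is constant on the support of each $\zeta_\mu$, and these constants increase strictly with $\mu$.

For a slow edge put $H_e=0$ and $\zeta_\mu=1$. With $c_0=1/(J+1)$, define
$$X_e(\varphi,\theta,v)=c_0\Big[\varrho_e\Big(e+\frac{\sigma_e\varphi}{20}\Big)+a_e\Big(H_e(\theta)+\sum_{\mu:\,e(\mu)=e}v_\mu\zeta_\mu(\theta)\Big)\Big],$$
for $v$ in a small fixed cube around $0$ in $\mathbb R^{K+1}$. The values of $X_e$ lie in $c_0\varrho_e[e-\frac14,e+\frac14]$. These are consecutive disjoint subintervals of $(0,1)$.

Write $\langle\cdot\rangle$ for the average over $\theta$, and put $\Psi_z(\varphi,v)=\sum_e\sigma_e\langle F_z(X_e)\rangle$. Then
$$\frac{\partial\Psi_z}{\partial v_\mu}=c_0\sigma_\mu a_\mu\pi_{z\mu},\qquad\pi_{z\mu}=\langle\zeta_\mu f_z(X_{e(\mu)})\rangle .$$
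Let $\Delta_\mu$ be the minor of the $K\times(K+1)$ matrix $(\pi_{z\mu})$ obtained by deleting column $\mu$. Laplace expansion gives $\sum_\mu(-1)^\mu\Delta_\mu\pi_{z\mu}=0$.

By multilinearity and (3), $\Delta_\mu$ is the average, over independent $(\theta_\nu)_{\nu\ne\mu}$, of
$$G(t)\prod_\nu\zeta_\nu(\theta_\nu)\prod_{\nu<\nu'}(t_{\nu'}-t_\nu),\qquad t_\nu=X_{e(\nu)}(\varphi,\theta_\nu,v),$$
where all indices differ from $\mu$. Where $\prod_\nu\zeta_\nu(\theta_\nu)\neq0$, each ratio $(t_{\nu'}-t_\nu)/d_{\nu\nu'}$ is affine in $(\varphi,v)$, has bounded coefficients, and is at least $c$. For two nodes of one edge this uses the cancellation of the terms in $\varphi$, and the smallness of the cube. Hence
$$\tilde\Delta_\mu=\Delta_\mu\Big/\prod_{\nu<\nu';\ \nu,\nu'\ne\mu}d_{\nu\nu'}$$
satisfies $c\le|\tilde\Delta_\mu|\le C$, and each of its derivatives in $(\varphi,v)$ is bounded uniformly in $k$.

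By (11), $\Delta_\mu$ equals $a_\mu\tilde\Delta_\mu$ times a factor independent of $\mu$. So for fixed $\varphi$, the flow of
$$\dot v_\mu=(-1)^\mu\sigma_\mu\tilde\Delta_\mu(\varphi,v)$$
preserves every $\Psi_z$.

Fix a smooth $\chi$ with values in $[0,1]$, compactly supported in $(0,\pi)$ and equal to $1$ on $[1,2]$. Let $v(\varphi)$ be the point reached from $0$ at time $\tau_0\chi(\varphi)$, where $\tau_0$ is a small constant. Then
$$\Psi_z(\varphi,v(\varphi))=\Psi_z(\varphi,0),\qquad|v|+|v'|\le C\tau_0,\qquad|v_0|\ge c\tau_0\ \text{ on }[1,2]. \tag{12}$$
Each derivative of $v$ is bounded uniformly in $k$.

**Step 3: approximate matching.** Give $h$ the edges $X_e(\varphi,\omega\varphi,0)$, and give $g$ the edges $X_e(\varphi,\omega\varphi,v(\varphi))$. Fast edges satisfy $\omega a_e\le\varrho_e$. So for every edge, $\sigma_e$ times its derivative is at least
$$c_0\varrho_e\Big(\frac1{20}-\frac1{100}-C\tau_0\Big)>0 .$$
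By Subsection 2.3, this defines $h,g\in\mathcal H_J$. The edges have disjoint ranges, so
$$\|h-g\|_1\ge\int_1^2c_0a_1|v_0(\varphi)|\,\zeta_0(\omega\varphi)\frac{\sin\varphi}2\,d\varphi\ge cb^\gamma . \tag{13}$$

By (2), $M_z(y(\varphi))=A_z(\varphi,\omega\varphi)$, where
$$A_z(\varphi,\theta)=\sum_e\sigma_e\big[F_z(X_e(\varphi,\theta,v(\varphi)))-F_z(X_e(\varphi,\theta,0))\big].$$
This function is compactly supported in $\varphi\in(0,\pi)$, and each of its derivatives is bounded uniformly in $k$. By (12) it has mean zero in $\theta$.

Expand $A_z$ in a Fourier series in $\theta$. For $i\le k\le\omega/2$, the $l$-th harmonic contributes to $E_{z,i}$ integrals with frequencies $l\omega\pm i$. As $l\ne0$, these have modulus at least $|l|\omega/2$. Repeated integration by parts in $\varphi$ gives
$$|E_{z,i}|\le C_s\,\omega^{-s}\qquad\text{for every integer }s\ge2. \tag{14}$$

**Step 4: exact matching.** Let $\varphi_l=2\pi l/\omega=\pi l/(k+1)$ for $1\le l\le k$, and put $\delta=\omega^{-K^2-3}$. There is a constant $\theta_0>0$ such that, on each $[\varphi_l,\varphi_l+\theta_0/\omega]$, the last edges of $h$ and $g$ are the same affine function $x(\varphi)$. Its slope is $\sigma c_0/20$, where $\sigma$ is the sign of the last edge.

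Modify this edge in the same way for both links. For $p=1,\dots,K$, give it the constant value
$$t_{l,p}=x(\varphi_l)+\sigma p\,\omega^{-2}\quad\text{on }[\varphi_l+(p-1)\delta,\ \varphi_l+p\delta).$$
On the rest of $[\varphi_l,\varphi_l+\theta_0/\omega]$, give it the value
$$x(\varphi_l)+\sigma\max\big(|x(\varphi)-x(\varphi_l)|,\ (K+1)\omega^{-2}\big).$$
For large $k$ the edge stays monotone and rejoins $x$ before the end of the interval. The functions $M_z$ are unchanged.

Now, in $g$ only, replace $t_{l,p}$ by $t_{l,p}+w_{l,p}$, with $|w_{l,p}|\le\delta$. The edge is still monotone. The bound (13) also persists, since the edge was changed only where its $\zeta_\mu$ vanish. By (2) and Taylor's formula, the array $E$ becomes $E+\delta(\mathcal Lw+\mathcal Q(w))$, where $\mathcal Q$ is continuous and
$$(\mathcal Lw)_{z,i}=\sigma\sum_{l,p}\sin(i\varphi_l)f_z(t_{l,p})w_{l,p},\qquad\|\mathcal Q(w)\|_\infty\le C\omega^2\delta^2 .$$

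The inverse of the matrix $[\sin(i\varphi_l)]_{i,l}$ is $2/(k+1)$ times itself. By (3), each matrix $[f_z(t_{l,p})]_{z,p}$ has determinant of modulus at least $c\omega^{-K(K-1)}$. So $\mathcal L$ is invertible, with $\|\mathcal L^{-1}\|_\infty\le C\omega^{K^2}$.

By (14), $\|E\|_\infty\le\delta^3$ for large $k$. The continuous map
$$w\mapsto-\mathcal L^{-1}\big(E/\delta+\mathcal Q(w)\big)$$
is then bounded by $C\omega^{K^2+2}\delta^2\le\delta$ on the cube $\|w\|_\infty\le\delta$. By Brouwer's theorem it has a fixed point, and for this $w$ the equations (10) hold. ∎

**End of the proof of Theorem 3.3.** Take $h,g$ from Lemma A.5, with $k=\lceil3\log n/\log\log n\rceil$. Let $\phi_\varsigma$ be the density of the noise. The Hermite expansion
$$\phi_\varsigma(y-u)=\phi_\varsigma(y)\sum_{i\ge0}\mathrm{He}_i(y/\varsigma)\frac{(u/\varsigma)^i}{i!}$$
and the Cauchy–Schwarz inequality show that, in each context, the two densities of $Y$ are at $L^1$ distance at most
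$$\Big(\sum_{i>k}\frac{\varsigma^{-2i}}{i!}\Big)^{1/2}=n^{-3/2+o(1)} .$$
The samples $\mathbf X^z$ have the same law under both links. So the total variation distance between the two laws of the whole data tends to $0$. By Le Cam's two-point argument, every estimator has risk at least $(\frac12-o(1))\|h-g\|_1\ge ck^{-\gamma}$ under one of the two links. ∎

### A.5 Proof of Theorem 3.4

**Part 1.** There is no profile for $J\le2$. For $J=3$ the only profile is $(2;1)$, of size $3$.

Let $J\ge4$. A profile of size larger than $J$ has a first index $i$ with $r_i\ge2$. Then $N_{i-1}=j+i-1\le J-1$, so the first $i$ terms of the cost add up to at least $2/(J-1)$. The profile $(J-1;2)$ attains this value.

**Part 2.** By summation by parts, the cost of a profile is
$$\sum_{i<m}\frac{r_i^2}{N_{i-1}N_i}+\frac{r_m}{N_{m-1}} . \tag{15}$$
The last term is at least $r_m^2/(N_{m-1}N_m)$. Since $(x-1)^2/x\ge\log^2x$, the cost is at least
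$$\sum_{i\le m}\log^2\frac{N_i}{N_{i-1}}\ge\frac1m\log^2\frac{N_m}j .$$
A profile of cost at most $1$ therefore has size
$$N_m\le je^{\sqrt{J-j}}\le je^{\sqrt J-j/(2\sqrt J)}\le\frac2e\sqrt Je^{\sqrt J}<K .$$

**Part 3.** The hypothesis forces $J>16$. Put $\alpha=J^{-1/2}$, $j=\lceil2\sqrt J\rceil$, $m=J-j$ and $r_i=\lfloor\alpha N_{i-1}\rfloor$. This is a profile. By (15), its cost is at most $m\alpha^2+\alpha\le1-\alpha$.

Moreover $N_i-\sqrt J\ge(1+\alpha)(N_{i-1}-\sqrt J)$. Since $m\ge J-3\sqrt J$, its size satisfies
$$N_m\ge\sqrt J(1+\alpha)^m\ge\sqrt J\exp\Big((J-3\sqrt J)\big(\alpha-\tfrac{\alpha^2}2\big)\Big)\ge e^{-4}\sqrt Je^{\sqrt J}>K .$$
Hence $\Gamma<1$. ∎
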